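# BundleBoost: Boosting-by-Filtering without a Minimum Edge

Claude

*Autonomous unpublished manuscript*

## Abstract

FilterBoost (Bradley and Schapire, 2007) reaches error $\varepsilon$ in $O(\varepsilon^{-1}\gamma^{-2})$ rounds, where $\gamma$ is the smallest edge of a weak hypothesis. The best general bound for other boosters is $O(\gamma^{-2}\ln(1/\varepsilon))$. Both bounds are infinite if the weak learner promises only to beat random guessing.

We show that this promise is enough. Suppose the weak learner uses $m$ examples and fails with probability at most $\delta_0$, and let $\theta=\ln(1/\delta_0)/m$. Our algorithm, BundleBoost, needs

$$O\!\left(\frac{\ln(1/\varepsilon)}{\gamma^2+\theta}\right)$$

rounds, each making $O(1/\theta)$ independent calls to the weak learner. The edge $\gamma$ need not be known and may be zero. For $\gamma=0$, the total of $O(\theta^{-2}\ln(1/\varepsilon))$ calls is optimal. We also extend the algorithm to larger budgets of calls and prove a matching lower bound on its number of rounds.

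## 1. Introduction

Analyses of boosting usually describe a weak learner by a single number, its edge over random guessing. A weak learner that trains on random examples has two more parameters: its sample size and its probability of failure. FilterBoost uses them only to decide how many examples to draw on each round.

This paper shows that these two parameters by themselves bound the number of rounds. First, a learner that reliably beats random guessing on every distribution must often have edge $\Omega(\theta)$. Second, its hypotheses keep this edge on distributions within $\chi^2$-divergence of order $\theta$ from the one they were trained on. One filtered distribution therefore supports many boosting steps.

Section 2 presents the algorithm and proves the main bound, Theorem 5. Section 3 proves lower bounds on calls and on rounds. Longer proofs are in the appendices.

### 1.1 Boosting

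Let $X$ be a countable instance space, labeled by a target $c:X\to\{-1,+1\}$. All distributions are over examples $(x,y)$ with $y=c(x)$, and $D$ is the target distribution. The edge of $h:X\to\{-1,+1\}$ on a distribution $P$ is

$$\mathrm{edge}_P(h)=\tfrac12-\Pr\nolimits_P[h(x)\ne y]=\tfrac12\,\mathrm E_P[yh(x)].$$

A possibly randomized algorithm WL is an **$(m,\delta_0,\gamma)$-learner** if, for every distribution $P$,

$$\Pr\nolimits_{S\sim P^m}\big[\mathrm{edge}_P(\mathrm{WL}(S))>\gamma\big]\ge 1-\delta_0 .$$

Throughout, $0<\delta_0\le 1/3$ and $0\le\gamma<1/2$. The case $\gamma=0$ asks only for error below $1/2$ with high probability. This is the condition that Bradley and Schapire use to choose the weak learner's sample size. We write

$$\lambda=\min\{\ln(1/\delta_0),\,m\},\qquad \theta=\lambda/m,$$

so that $\lambda\ge1$ and $\theta\le1$. The cap matters only when $\delta_0<e^{-m}$.

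### 1.2 Boosting-by-Filtering

A filtering booster obtains independent examples from $D$ through an oracle. By keeping each one with probability $q(x,y)$, it simulates the distribution $P=Dq/p$, where $p=\mathrm E_D[q]$. FilterBoost uses $q=1/(1+e^{yF(x)})$, where $F$ is the current weighted vote.

We count two resources. A **call** is one run of WL. A **round** is a batch of calls whose inputs are all fixed before any of their outputs is seen. FilterBoost makes one call per round. BundleBoost makes several, all on the same filtered distribution.

### 1.3 Related Work

Our starting point is the $O(\varepsilon^{-1}\gamma^{-2})$ bound of Bradley and Schapire (2007, Theorem 7 of the extended report). Freund (1995) achieves $O(\gamma^{-2}\ln(1/\varepsilon))$ calls and proves this optimal in terms of $\gamma$ and $\varepsilon$. The same upper bound holds for boosting tandems (Gavinsky, 2003) and for the smooth booster of Barak et al. (2009).

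Batching calls was studied by Long and Servedio (2013), Karbasi and Larsen (2024), Lyu et al. (2024) and da Cunha et al. (2024). In that line of work, substantial savings in rounds cost exponentially many calls. Alon et al. (2021) save calls by restricting the weak hypothesis class, and Prairie and Tan (2026) do so by restricting the target class. We restrict neither class. Our savings come from the parameter $\theta$, which the earlier bounds do not involve.

Several of our tools are borrowed:

- The logistic potential and the final error estimate are those of FilterBoost.
- Our decreasing offset is a logistic form of the rescaling step of Barak et al. (2009).
- Clipped square-loss updates appear in Feldman (2010).
- Theorem 1 is related to the result of Goldman et al. (1995) that weakly learning a class of VC dimension $d$ with deterministic hypotheses takes $\Omega(\sqrt d)$ examples.
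- Searching a large batch for a hypothesis that suits a nearby distribution is the method of the parallel boosters above. It supplies the term $\ln s$ in Theorem 5.
- Our lower bounds adapt the noisy copies of the target used by Freund (1995) and in the work on parallel boosting.

## 2. The BundleBoost Algorithm

BundleBoost is shown in Figure 1. It receives WL, $m$, $\delta_0$, a target error $\varepsilon\le1/2$ and a confidence parameter $\delta\le1/2$. It has two optional inputs:

- a known lower bound $\gamma_0\le\gamma$ on the edge, with default $\gamma_0=0$;
- an integer group size $1\le s\le e^m$, with default $s=1$.

From these it computes

$$g=\max\{\gamma_0,\,2^{-15}\theta\},\qquad \kappa=2^{-16}\,\frac{\max\{\lambda,\ln s\}}{m},\qquad R=34\left\lceil \frac{\kappa}{g^2}\right\rceil .$$

The constants are not optimized.

> **Algorithm 1: BundleBoost**
>
> Set $F\leftarrow0$ and $b\leftarrow\lceil\ln(1/\varepsilon)\rceil$. Repeat:
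>
> 1. Let $q(x,y)=1/(1+e^{yF(x)+b})$, $p=\mathrm E_D[q]$ and $P=Dq/p$.
> 2. If Test$(p,\varepsilon/4)$ answers *small*: return $\mathrm{sign}(F)$ if $b=0$, and otherwise set $b\leftarrow b-1$.
> 3. If it answers *large*, run a round. Call WL on $Rs$ independent samples from $P^m$, and divide the hypotheses into $R$ groups of size $s$. Set $G\leftarrow$ Combine() and $F\leftarrow F+G/4$.
>
> **Algorithm 2: Combine**
>
> Set $G\leftarrow0$ and $V\leftarrow0$. For $i=1,\dots,R$:
>
> 1. For each $h$ in group $i$, compute an estimate $\hat a(h)$ of $a(h)=\mathrm E_P[(1-yG(x))\,yh(x)]$ to within $g/4$.
> 2. Take the $h$ with the largest estimate, and let $\alpha=\min\{1/2,\ \hat a(h)-g/4\}$.
> 3. If $\alpha\ge g$, set $G\leftarrow\mathrm{clip}_{[-1,1]}(G+\alpha h)$ and $V\leftarrow V+\alpha^2$.
> 4. If $V\ge\kappa$, or Test$(\mathrm E_P[G^2],\kappa)$ answers *large*, leave the loop.
>
> Return $G$.

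*Figure 1: The BundleBoost algorithm.*

Here Test$(u,\tau)$ examines the mean $u$ of a $[0,1]$-valued variable by comparing an empirical mean with $3\tau/2$. The answer *large* is correct if $u\ge\tau$, and the answer *small* is correct if $u\le2\tau$.

Every estimate and test uses fresh examples, and the $j$th one is allowed failure probability $\delta/(2j(j+1))$. By the Hoeffding and Chernoff bounds, an estimate needs $O(g^{-2}\ln(2j/\delta))$ examples and a test needs $O(\tau^{-1}\ln(2j/\delta))$.

We analyze the run in which any faulty estimate or answer is replaced by a correct one. It coincides with the real run with probability at least $1-\delta/2$.

### 2.1 Analysis: Edges of the Weak Hypotheses

We first show that an edge of order $\theta$ is automatic. The learner must also succeed on the empirical distribution of a finite pool of examples. If its edge were too small, the sampling noise of the pool would erase that edge too often.

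**Theorem 1** *Let WL be an $(m,\delta_0,0)$-learner. For every distribution $Q$,*

$$\Pr\nolimits_{S\sim Q^m}\big[\mathrm{edge}_Q(\mathrm{WL}(S))<2^{-15}\theta\big]\le2\delta_0^{0.96}.$$

The proof uses the inequality of Slud (1977). If $u\le1/2$ and $j$ is an integer with $nu\le j\le n(1-u)$, then

$$\Pr[\mathrm{Bin}(n,u)\ge j]\ge\bar\Phi\!\left(\frac{j-nu}{\sqrt{nu(1-u)}}\right),$$

where $\bar\Phi$ is the standard normal upper tail. Writing $\varphi$ for the normal density, Jensen's inequality also gives, for $z\ge0$,

$$\bar\Phi(z)=e^{-z^2/2}\int_0^\infty e^{-zw}\varphi(w)\,dw\ge\tfrac12e^{-z-z^2/2}.$$

**Proof.** Let $n=\lceil2^{14}m^2/\lambda\rceil$ and $\eta=m/n$. Then $2^{-15}\theta\le\eta\le2^{-14}$.

Draw a pool of $n+m$ examples from $Q$, and let $U$ be its empirical distribution. Draw $m$ positions of the pool uniformly and independently, and let $h$ be the output of WL on the examples at those positions. The guarantee applies to every fixed pool, so

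$$\Pr[\mathrm{edge}_U(h)\le0]\le\delta_0 .$$

The $m$ positions are distinct with probability at least $(1+m/n)^{-m}\ge e^{-m^2/n}$. Condition on any choice of distinct positions. The training sample then has law $Q^m$, and the other $n$ examples are independent draws from $Q$, independent of $h$.

Suppose $\mathrm{edge}_Q(h)<\eta$. The number of mistakes of $h$ on those $n$ examples stochastically dominates $\mathrm{Bin}(n,u)$ with $u=1/2-\eta$. If this number reaches $j=\lceil(n+m)/2\rceil$, then $\mathrm{edge}_U(h)\le0$. Since

$$nu=n/2-m\le j\le n/2+m=n(1-u),$$

Slud's inequality applies. The argument of $\bar\Phi$ is at most $z=5m/\sqrt n\le5\sqrt\lambda/128$. Hence

$$\delta_0\ge\tfrac12\,e^{-m^2/n-z-z^2/2}\;\Pr\nolimits_{S\sim Q^m}[\mathrm{edge}_Q(\mathrm{WL}(S))<\eta].$$

Because $\lambda\ge1$, we have $m^2/n+z+z^2/2\le0.04\lambda\le0.04\ln(1/\delta_0)$. The claim follows. ■

By Theorem 1 and the definition of $g$, every distribution $Q$ satisfies

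$$\Pr\nolimits_{S\sim Q^m}[\mathrm{edge}_Q(\mathrm{WL}(S))<g]\le2\delta_0^{0.96}\le0.7. \tag{1}$$

Combine reweights $P$ by $1-yG(x)$, although all of its hypotheses were trained on $P$. The next lemma shows that they remain useful while $G$ is small. For $G:X\to[-1,1]$, write

$$\mu(G)=\mathrm E_P[yG(x)],\qquad v(G)=\mathrm E_P[G(x)^2].$$

**Lemma 2** *Fix $P$ and $G:X\to[-1,1]$ with $\mu(G)\ge0$, $v(G)\le2\kappa$ and $|G|\le\kappa/g$ everywhere. Train $s$ hypotheses independently on $P$. With probability at least $1/17$, one of them has $a(h)\ge3g/2$.*

The proof is in Appendix A.

### 2.2 Analysis: Classification

We next bound the progress made by one round.

**Lemma 3** *The function $G$ returned by Combine satisfies $v(G)\le2\mu(G)$. Given any history before the round, with probability at least $1/2$ it also satisfies*

$$\mu(G)\ge\tfrac12\max\{\kappa,\gamma^2\}.$$

**Proof.** Every update has $g\le\alpha\le a(h)$. Before clipping, it changes $\mathrm E_P[(y-G)^2]$ by $-2\alpha a(h)+\alpha^2\le-\alpha^2$. Clipping cannot increase $|y-G|$. The initial value is $1$, so $1-2\mu(G)+v(G)\le1-V$ at all times. Equivalently,

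$$2\mu(G)\ge v(G)+V. \tag{2}$$

This proves the first claim. It also shows that $\mu(G)\ge\kappa/2$ whenever step 4 ends the loop.

At the start of every iteration we have $V<\kappa$, $v(G)\le2\kappa$ and $\mu(G)\ge0$. Moreover, $|G|$ is at most the sum of the steps taken, which is at most $V/g$. The next group of hypotheses is independent of the current $G$. By Lemma 2, with conditional probability at least $1/17$ it contains an $h$ with $a(h)\ge3g/2$. In that case $\alpha\ge g$ and an update occurs.

After $\lceil\kappa/g^2\rceil$ updates, step 4 must end the loop. With an unlimited supply of groups, the expected number of iterations would therefore be at most $17\lceil\kappa/g^2\rceil=R/2$. By Markov's inequality, step 4 ends the loop within $R$ iterations with probability at least $1/2$. This settles the case $\gamma^2\le\kappa$.

If $\gamma^2>\kappa$, then $\gamma\ge2^{-8}\sqrt\theta$, and so $\gamma\ge g$. With probability at least $2/3$, the first group contains an $h$ with $a(h)>2\gamma$. The first step then has $\alpha\ge\min\{1/2,\,2\gamma-g/2\}\ge\gamma$, and (2) gives $\mu(G)\ge\gamma^2/2$. ■

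To add up the progress over rounds, we use the shifted logistic loss

$$\pi(F,b)=\mathrm E_D\big[\ln\big(1+e^{-yF(x)-b}\big)\big].$$

**Lemma 4** *Let $p$ and $P$ be as in Figure 1, and let $G:X\to[-1,1]$ satisfy $v(G)\le2\mu(G)$. Then*

$$\pi(F+G/4,\,b)\le\pi(F,b)-p\,\mu(G)/8,\qquad \pi(F,\,b-1)\le\pi(F,b)+(e-1)p .$$

**Proof.** Adding $u$ to $yF(x)+b$ changes the loss of $(x,y)$ by

$$\ln\big(1+q(e^{-u}-1)\big)\le q(e^{-u}-1).$$

Taking $u=-1$ gives the second inequality. For the first, take $u=yG(x)/4$ and use $e^{-u}\le1-u+u^2$ for $|u|\le1$. The change in $\pi$ is at most

$$p\big(-\mu(G)/4+v(G)/16\big)\le-p\,\mu(G)/8. \qquad ■$$

The two lemmas give the main result.

**Theorem 5** *Let WL be an $(m,\delta_0,\gamma)$-learner with $\gamma\ge0$. With probability at least $1-\delta$, BundleBoost returns a hypothesis of error at most $\varepsilon$ after*

$$T=O\!\left(\frac{\ln(1/\varepsilon)}{\gamma^2+\theta+(\ln s)/m}+\ln\frac1\delta\right)$$

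*rounds of $Rs$ calls each. In particular, for $s=1$ and constant $\delta$:*

1. *With $\gamma_0=0$, each round makes $O(1/\theta)$ calls, and the total is $O(\theta^{-2}\ln(1/\varepsilon))$.*
2. *With $\gamma_0=\gamma$, the total number of calls is $O((\gamma+\theta)^{-2}\ln(1/\varepsilon))$.*

**Proof.** When the algorithm returns, $b=0$ and $p\le\varepsilon/2$. Every misclassified example then has $q\ge1/2$, so the error is at most $2p\le\varepsilon$.

Let $b_0=\lceil\ln(1/\varepsilon)\rceil$. Initially $\pi\le e^{-b_0}\le\varepsilon$. The offset is lowered at most $b_0$ times, each time with $p\le\varepsilon/2$. By Lemma 4, each such step adds at most $\varepsilon$ to $\pi$.

Every round has $p\ge\varepsilon/4$, so it lowers $\pi$ by at least $\varepsilon\mu(G)/32\ge0$. Since $\pi\ge0$, the sum of $\mu(G)$ over all rounds is at most $32(1+b_0)$.

Call a round productive if $\mu(G)\ge\frac12\max\{\kappa,\gamma^2\}$. The number of productive rounds is at most

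$$K=\frac{64(1+b_0)}{\max\{\kappa,\gamma^2\}} .$$

By Lemma 3, each round is productive with conditional probability at least $1/2$. Set $T=\lceil4K+8\ln(2/\delta)\rceil$. The probability that the algorithm completes $T$ rounds is at most

$$\Pr[\mathrm{Bin}(T,1/2)\le T/4]\le e^{-T/8}\le\delta/2.$$

Faulty estimates and tests account for the remaining $\delta/2$.

For $s=1$, each round makes $O(1+\theta/g^2)$ calls. Since $g^2\le\gamma^2+\theta$, the total for constant $\delta$ is $O(g^{-2}\ln(1/\varepsilon))$. Finally, $g=\Theta(\gamma_0+\theta)$, which gives claims 1 and 2. ■

Up to logarithmic factors, each call is accompanied by $O(m+g^{-2})$ filtered examples. Each of these costs at most $4/\varepsilon$ oracle draws in expectation. Since $g\ge2^{-15}/m$, the default algorithm runs in expected time polynomial in $m$, $1/\varepsilon$ and $\ln(1/\delta)$ as long as its estimates are correct, counting calls and hypothesis evaluations as single steps.

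### 2.3 Comparison with Previous Algorithms

Figure 2 lists the bounds up to constant factors, with $L=\ln(1/\varepsilon)$, $s=1$ and constant $\delta$.

| | Rounds | Calls | Finite at $\gamma=0$ |
|---|---|---|---|
| FilterBoost | $1/(\varepsilon\gamma^2)$ | $1/(\varepsilon\gamma^2)$ | No |
| Freund (1995); tandems; Barak et al. (2009) | $L/\gamma^2$ | $L/\gamma^2$ | No |
| BundleBoost, $\gamma$ unknown | $L/(\gamma^2+\theta)$ | $L/(\theta(\gamma^2+\theta))$ | Yes |
| BundleBoost, $\gamma$ known | $L/(\gamma^2+\theta)$ | $L/(\gamma+\theta)^2$ | Yes |

*Figure 2: Rounds and calls for an $(m,\delta_0,\gamma)$-learner.*

BundleBoost improves on $L/\gamma^2$ in rounds when $\theta\gg\gamma^2$, and in calls when $\theta\gg\gamma$.

To interpret $\theta$, suppose the weak learner's sample size has the usual form $m=A+B\ln(1/\delta_0)$ with $B\ge1$. Choosing $\ln(1/\delta_0)\ge A/B$ makes $\theta\ge1/(2B)$. Thus $O(BL)$ rounds suffice, whatever the edge. If $B=O(1/\gamma)$, the bound falls from $L/\gamma^2$ to $L/\gamma$ rounds with the same order of total calls. The learner in Theorem 7 is of this kind.

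If $B$ is of order $1/\gamma^2$, as in the generic uniform convergence bound, then $s=1$ gives the familiar $L/\gamma^2$. Note also that we use the weak learner's guarantee on distributions that the booster never generates, whereas FilterBoost's analysis uses only the edges that occur in the run.

## 3. Lower Bounds

In this section a booster may submit any lists of $m$ labeled instances to WL. It may read the returned hypotheses in full and output any classifier. Fix $m$, $\delta_0$, $\gamma$ and $\varepsilon\le1/16$.

A budget of $n$ oracle examples, $M\ge1$ calls and $T$ rounds is **sufficient** if the following holds on every finite instance space. Some booster within the budget reaches error $\varepsilon$ with probability at least $1/2$, for every target, every distribution and every $(m,\delta_0,\gamma)$-learner. Both bounds below hold for every finite $n$.

We take $D$ uniform on $X=\{1,\dots,N\}$ and choose $c$ uniformly at random. A **$\beta$-copy** of $c$ is a random function that agrees with $c$ at each instance independently with probability $(1+\beta)/2$.

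**Lemma 6** *Let $0<\beta\le1/2$ and $k<\ln(1/\varepsilon)/(4\beta^2)$. Let $H$ be determined by $k$ independent $\beta$-copies of $c$, by randomness independent of $c$ and the copies, and by $\ell$ further bits that may depend on everything. For fixed $\ell$, the probability that $H$ has error at most $\varepsilon$ tends to zero as $N\to\infty$.*

The proof is in Appendix B.

### 3.1 Number of Calls

**Theorem 7** *Suppose $\gamma+\theta\le1/4$. Every sufficient budget has*

$$M\ge\frac{\ln(1/\varepsilon)}{16(\gamma+\theta)^2}.$$

**Proof.** Here $\theta=\ln(1/\delta_0)/m$. Put $\beta=2(\gamma+\theta)$. On input $S$, let WL draw a fresh $\beta$-copy of $c$ and correct it on the instances in $S$.

Let $\mathrm{err}$ be the error of this hypothesis on $P$ when $S\sim P^m$, and let $I_x$ indicate a mistake at $x$. For every $Y\subseteq X$,

$$\mathrm E\prod_{x\in Y}I_x\le\prod_{x\in Y}\frac{1-\beta}2\,e^{-mP(x)}.$$

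Expanding the product $e^{m\cdot\mathrm{err}}=\prod_x\big(1+I_x(e^{mP(x)}-1)\big)$ therefore gives

$$\mathrm E\,e^{m\cdot\mathrm{err}}\le\prod_x\Big(1+\frac{1-\beta}2\big(1-e^{-mP(x)}\big)\Big)\le e^{m(1-\beta)/2}.$$

By Markov's inequality, $\Pr[\mathrm{err}\ge1/2-\gamma]\le e^{-m(\beta/2-\gamma)}=\delta_0$. So WL is an $(m,\delta_0,\gamma)$-learner for every $c$.

The booster's output is determined by $M$ copies, its own coins, the instances drawn by the oracle, and at most $n+mM$ true labels. If $M$ were below the stated bound, Lemma 6 would give a target on which the booster succeeds with probability less than $1/2$. ■

For $\gamma=0$, this learner's edge on $D$ tends to $\theta$ as $N$ grows. The edge in Theorem 1 is therefore also optimal up to a constant.

### 3.2 Number of Rounds

**Theorem 8** *Let $\sigma=\gamma^2+\ln(M/\delta_0)/m$, and suppose $\sigma\le2^{-12}$. Every sufficient budget has*

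$$T\ge2^{-12}\,\frac{\ln(1/\varepsilon)}{\sigma}.$$

The proof, in Appendix C, builds a learner that releases only one new copy of the target per round.

Theorem 5 matches this bound. With $\gamma_0=0$ and $\delta=1/4$, BundleBoost makes at most $sM_0$ calls, where $M_0=O(\theta^{-2}\ln(1/\varepsilon))$ does not depend on $s$. Given $M\ge M_0^2$, take $s=\lfloor\sqrt M\rfloor$. For these budgets, within the range of Theorem 8, the optimal number of rounds is

$$\Theta\!\left(\frac{\ln(1/\varepsilon)}{\gamma^2+\ln(M/\delta_0)/m}\right).$$

If $\delta_0\le1/M_0$, the choice $s=1$ already has the optimal order of rounds for its number of calls.

## 4. Concluding Remarks

A weak learner needs no quantitative edge to be boosted efficiently. It suffices that it beats random guessing with probability $2/3$. The optimal number of rounds depends on the learner's confidence and the number of calls only through $M/\delta_0$, once $M\ge M_0^2$.

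Two features of our assumption are essential. The success probability must exceed $1/2$: a learner that memorizes its sample and fills in the other labels with fair coins has positive edge with probability at least $1/2$ on every target. The hypotheses must also be deterministic: the same learner always has positive edge if its coins are averaged into the error.

We have not optimized the number of examples spent on estimates. We have also not treated multiclass problems or conditional probability estimation.

## Appendix A: Proof of Lemma 2

Write $\mu=\mu(G)$, $v=v(G)$ and $w=1-yG(x)$. Then $0\le\mu\le\sqrt v\le1/4$. Let $Q=Pw/(1-\mu)$, and call $h$ *good* if $\mathrm{edge}_Q(h)\ge g$. A good hypothesis has

$$a(h)=2(1-\mu)\,\mathrm{edge}_Q(h)\ge3g/2.$$

Let $r_P$ and $r_Q$ be the probabilities that WL returns a good hypothesis when trained on $P$ and on $Q$, respectively.

**Case 1: $\ln s\le\lambda$.** Here $\kappa=2^{-16}\theta$, so $|G|\le\kappa/g\le1/2$. Since $1/(1-u)\le1+u+2u^2$ for $u\le1/2$,

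$$\mathrm E_Q[(P/Q)^2]=(1-\mu)\,\mathrm E_P[1/w]\le(1-\mu)(1+\mu+2v)\le1+2v\le e^{4\kappa}.$$

Apply the Cauchy–Schwarz inequality over the $m$ examples and the coins of WL, and then use (1):

$$(1-r_P)^2\le(1-r_Q)\,e^{4\kappa m}\le2\delta_0^{0.96}\,e^{2^{-14}\lambda}\le2\delta_0^{0.95}\le0.71 .$$

Hence $r_P\ge0.15>1/17$.

**Case 2: $\ln s>\lambda$.** Here $e^{4\kappa m}\le s$. We change measure in the other direction:

$$\mathrm E_P[(Q/P)^2]=1+\frac{v-\mu^2}{(1-\mu)^2}\le1+2v\le e^{4\kappa}.$$

The Cauchy–Schwarz inequality gives $r_Q^2\le r_P\,e^{4\kappa m}\le r_P\,s$. By (1), $r_Q\ge0.3$, so $r_P\ge1/(16s)$. One of $s$ independent hypotheses is therefore good with probability at least $1-e^{-1/16}\ge1/17$. ■

## Appendix B: Proof of Lemma 6

Let $\nu_+$ and $\nu_-$ be the laws of the $k$ values observed at an instance, given its label. Let $r(x)$ be the smaller of the two posterior label probabilities at $x$. The variables $r(x)$ are independent. By the Cauchy–Schwarz inequality,

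$$\mathrm E\,r(x)=\tfrac12\sum\min\{\nu_+,\nu_-\}\ge\tfrac14\Big(\sum\sqrt{\nu_+\nu_-}\Big)^2=\tfrac14(1-\beta^2)^k .$$

The right side is at least $\frac14e^{-2\beta^2k}>\frac14\sqrt\var\varepsilon$, where $\sqrt\var\varepsilon$ stands for $\varepsilon^{1/2}$; since $\varepsilon\le1/16$, we have $\frac14\varepsilon^{1/2}\ge\varepsilon$. So $\mathrm E\,r(x)=\varepsilon+2\zeta$ for some $\zeta>0$ that does not depend on $N$. By Hoeffding's inequality, the average of $r(x)$ over $X$ is at least $\varepsilon+\zeta$, except with probability $e^{-2N\zeta^2}$.

Condition on copies with this property and on the independent randomness. The labels remain independent, and at most $2^\ell$ classifiers $H$ are possible. Each has expected error at least $\varepsilon+\zeta$, so its error is at most $\varepsilon$ with probability at most $e^{-2N\zeta^2}$. The total probability is at most $(2^\ell+1)e^{-2N\zeta^2}$, which tends to zero. ■

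## Appendix C: Proof of Theorem 8

We may assume $T\le M$. Put $\beta=32\sqrt\sigma\le1/2$, so that

$$2\gamma\le\beta/16,\qquad \beta^2m\ge1024\ln(M/\delta_0).$$

Suppose, for a contradiction, that $T<\ln(1/\varepsilon)/(4\beta^2)$. Draw independent $\beta$-copies $f_1,\dots,f_T$ of $c$.

**The learner.** WL ignores the labels supplied to it and uses $c$. It holds out each of its $m$ input positions independently with probability $1/2$. Let $h_j$ be $f_j$ corrected on every instance that occurs at a position not held out. Index $j$ *passes* if

$$\Gamma_j=\sum_{i\text{ held out}}c(x_i)h_j(x_i)\ge\beta m/8.$$

WL returns $h_j$ for the first index that passes. If none passes, it returns $c$.

**The learner meets its guarantee.** Fix $c$, the copies and a distribution $P$. Condition on the split and on the examples not held out. If $\mathrm{edge}_P(h_j)\le\gamma$, then $\Gamma_j$ is a sum of at most $m$ independent signs, with mean at most $2\gamma m\le\beta m/16$. By Hoeffding's inequality, $j$ passes with probability at most

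$$e^{-\beta^2m/512}\le(\delta_0/M)^2.$$

A union bound over $j\le T\le M$ shows that WL is an $(m,\delta_0,\gamma)$-learner.

**An unseen copy passes.** Fix $c$ and any input list, and let $f_j$ and the split be random. For an instance $x$ occurring $r_x$ times in the list, define $Z_x=2r_x$ if all its occurrences are held out and $f_j(x)\ne c(x)$, and $Z_x=0$ otherwise. With $W$ denoting the number of held-out positions,

$$\Gamma_j=W-\sum_xZ_x .$$

The $Z_x$ are independent, and $\mathrm EZ_x=r_x2^{-r_x}(1-\beta)\le r_x(1-\beta)/2$.

Let $u=\beta/16\le1/32$. We have $e^z\le1+z+z^2e^z/2$ for $z\ge0$, and $r(e^{2u}/2)^r\le1$ for every integer $r\ge1$. Therefore

$$\mathrm Ee^{uZ_x}\le1+u\,\mathrm EZ_x+u^2r_x^2(e^{2u}/2)^{r_x}\le\exp\big(u\,\mathrm EZ_x+u^2r_x\big).$$

Markov's inequality gives

$$\Pr\Big[\sum_xZ_x>\frac{m(1-\beta)}2+\frac{\beta m}4\Big]\le e^{-u\beta m/4+u^2m}\le e^{-\beta^2m/128}.$$

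Also, $\Pr[W<m/2-\beta m/8]\le e^{-\beta^2m/32}$. Outside these two events, $\Gamma_j\ge\beta m/8$. So $j$ fails to pass with probability at most $2(\delta_0/M)^8$.

**Each round reveals one copy.** Consider a modified interaction. A call in round $t$ returns $h_j$ for the first passing $j<t$, or $h_t$ if there is none. Given $c$, the lists submitted in round $t$ are then independent of $f_t$.

The real and modified interactions agree if index $t$ passes in every call of round $t$, for every $t$. By the previous step, they differ with probability at most

$$2M(\delta_0/M)^8\le2\cdot3^{-8}.$$

In the modified interaction, the output is determined by the $T$ copies, independent randomness, at most $n+mM$ true labels, and the $M$ returned indices. The labels and indices occupy a number of bits that does not depend on $N$. By Lemma 6, the modified interaction succeeds with probability tending to zero.

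For large $N$, the real interaction thus succeeds with probability less than $1/2$. The same holds for some fixed $c,f_1,\dots,f_T$, so the budget is not sufficient. ■
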